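\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\mathrm{rd}}

\title{\bf The Sharp Threshold for the Eigenvalue Gap of 2D-AR Models under Slight Upscaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Upscaling an image by a factor $\xi>1$ leaves a fraction $1-1/\xi$ of the eigenvalues of its sample autocorrelation matrix to the noise. V\'azquez-Pad\'in, P\'erez-Gonz\'alez and Comesa\~na-Alfaro \cite{REPORT,TIFS} estimate $\xi$ from the gap above these eigenvalues. This report determines when that gap exists for $\xi$ close to $1$. We consider separable Gaussian images, including the causal 2D-AR model, and a class of kernels containing the Linear, Catmull-Rom, cubic B-spline and Lanczos kernels. The block size tends to infinity first, with a fixed aspect ratio below one, and then $\xi\downarrow1$.

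Section~\ref{sec:dist} proves that, under white Gaussian noise, there is a sharp transition at the signal-to-noise ratio $C_*(\xi-1)^{-1/2}$, with $C_*$ explicit. Below it, the asymptotic eigenvalue distribution has no gap anywhere. Above it, the gap is open, and we find its width to leading order. The earlier bound can certify a gap only at ratios of order $(\xi-1)^{-1}$. The gap is also the first of a whole sequence, caused by a ladder of equally spaced levels in the spectrum of the interpolator. For actual rounding of the pixels, the same gap widths hold up to an error exponentially small in the signal-to-noise ratio. Section~\ref{sec:est} applies these results to the estimation of $\xi$.

\section{Gaps in the Asymptotic Eigenvalue Distribution of an Upscaled Image}
\label{sec:dist}

We model the genuine image as the field $\mb X=\mb U\mb S\mb U^T$ on $\ZZ^2$, where $U_{j,l}=u[j-l]$ and $\mb S$ has i.i.d.\ $\mathcal N(0,\sigma_S^2)$ entries. Upscaling by a real factor $\xi>1$, with kernel $h$ and offset $\varphi$, produces
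\[
\mb Y=\mb H\mb X\mb H^T,\qquad H_{i,j}=h(i/\xi+\varphi-j).
\]
Let $P(\theta,\omega)\triangleq\sum_k h(\theta-k)e^{\ii k\omega}$ be the frequency response of the polyphase component of $h$ with phase $\theta$. Two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The filter $u$ is real and decays exponentially, and $d(\omega)\triangleq|\sum_nu[n]e^{\ii n\omega}|^2>0$ for all $\omega$.
\item[(A2)] The kernel $h$ is real, Lipschitz, compactly supported, and $C^2$ on each $[k+\frac14,k+\frac34]$, $k\in\ZZ$. The zero set of $P$ in $[0,1)\times[0,2\pi)$ is $\{(\frac12,\pi)\}$, and
\[
c_h\triangleq2\Big(\sum_k(-1)^kh'(\tfrac12-k)\Big)\Big(\sum_k(-1)^kk\,h(\tfrac12-k)\Big)>0 .
\]
\end{itemize}
The causal AR filter $u[n]=\rho^n$, $n\ge0$, with $0\le\rho<1$, satisfies (A1), and so do its truncations. Appendix~\ref{app:kernels} verifies (A2) for the four kernels named in the abstract.

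We choose units in which the noise variance is $\sigma_W^2=1$, so the signal-to-noise ratio is $\gamma\triangleq\sigma_S^2$. In the \emph{additive model}, the observed image is $\mb Z=\mb Y+\mb W$, where $\mb W$ is independent of $\mb Y$ with i.i.d.\ $\mathcal N(0,1)$ entries. In the \emph{rounding model}, $\mb Z^{\rd}$ is obtained by rounding each entry of $\mb Y$ to the nearest multiple of $\Delta=\sqrt{12}$.

Let $\mb Z_K$ be the block with rows $1,\dots,N$ and columns $1,\dots,K$, where $K/N\to\beta\in(0,1)$. We denote by $\mu$ the asymptotic eigenvalue distribution of $N^{-1}\mb Z_K^T\mb Z_K$, which exists by Proposition~\ref{prop:law} below. (The matrix $N^{-1}\mb Z_K\mb Z_K^T$ of \cite{REPORT} has $N-K$ additional zeros.) The quantile function
\[
E(v)\triangleq\inf\{x:\mu([0,x])\ge v\},\qquad0<v<1,
\]
is the limiting scree plot, read from the smallest eigenvalue upwards. A \emph{gap} is a bounded component of the complement of $\supp\mu$, or equivalently a jump of $E$. We set
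\[
\eps\triangleq1-1/\xi,\qquad J_n\triangleq E(n\eps+)-E(n\eps).
\]
Thus $J_1$ is the width of the gap between the noise and signal eigenvalues.

The use of singular values to expose upscaling goes back to \cite{SVD}. The analysis in \cite{REPORT,TIFS} rests on three simplifications: the polyphase matrix $\mb H^T\mb H$ is averaged into a Toeplitz matrix, the gap is bounded through Weyl's inequality, and rounding is treated as independent noise. It is noted in \cite{REPORT} that the averaging misses some discontinuities of the spectrum, and that factors close to $1$ are both the hardest and the most relevant to forgeries. We dispense with all three simplifications in this regime. Other limits on resampling forensics, based on the Kullback--Leibler divergence, concern downscaled one-dimensional signals \cite{PB}.

On the random matrix side, the support of the limiting distribution has been characterized for separable models \cite{CH} and for information-plus-noise models \cite{DS,CAP}; see also \cite{EXT} for a splitting transition with a signal of extensive rank. Such results take the spectrum of the signal as given. In our problem that spectrum has to be found, and the transition depends on its structure at the scale $\eps$.

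To state the results, let $\nu_0$ be the distribution of $d(\omega)|P(\theta,\omega)|^2$ when $(\theta,\omega)$ is uniform on $[0,1)\times[0,2\pi)$. Since $\nu_0(\{0\})=0$ and $\beta<1$, there is a unique $q_0>0$ such that
\begin{equation}
\int\frac{t}{q_0+\beta t}\,d\nu_0(t)=1 .
\label{eq:q0}
\end{equation}
Define
\[
c\triangleq c_h\,d(\pi),\qquad s\triangleq\gamma q_0c\,\eps,\qquad
\Theta\triangleq\frac{(\gamma q_0c)^2\,\eps}{\beta(1-\beta)},
\]
and
\[
\Psi(y)\triangleq\sum_{k\ge0}\frac1{(k-y)^2},\qquad\kappa_n\triangleq\min_{n-1<y<n}\Psi(y).
\]
Numerically, $\kappa_1\approx8.933$. The $\kappa_n$ increase to $\pi^2$, because $\Psi(y+n)$ increases to $\pi^2/\sin^2(\pi y)$.

\begin{theorem}[Sharp threshold]
\label{thm:main}
Assume (A1) and (A2), and consider the additive model. Fix $\beta\in(0,1)$, $\eta>0$ and an integer $n\ge1$. There is $\xi_0>1$ such that the following hold for all $1<\xi<\xi_0$, all $\gamma>0$ and all $\varphi$.
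\begin{enumerate}
\item[(i)] If $\Theta\le\kappa_1-\eta$, the support of $\mu$ is a single interval.
\item[(ii)] $J_n=0$ if $\Theta\le\kappa_n-\eta$, and $J_n>0$ if $\Theta\ge\kappa_n+\eta$. The function $E$ has no jump in $(0,\eps)$.
\item[(iii)] $\displaystyle\left|\frac{J_n}{s}-\int_{n-1}^n\Big(1-\frac{\Psi(y)}{\Theta}\Big)_+dy\right|\le\eta$.
\end{enumerate}
\end{theorem}

In other words, as $\xi\downarrow1$ the spectrum first splits at the signal-to-noise ratio
\begin{equation}
\gamma_c\sim\frac{\sqrt{\kappa_1\,\beta(1-\beta)}}{q_0\,c_h\,d(\pi)}\cdot\frac1{\sqrt{\xi-1}} .
\label{eq:threshold}
\end{equation}

\begin{theorem}[Rounding]
\label{thm:round}
Assume (A1) and (A2), and fix $\beta\in(0,1)$. There are $\xi_0>1$ and $C$ such that, for all $1<\xi<\xi_0$, $\gamma\ge1$ and $\varphi$, the eigenvalue distribution of $N^{-1}(\mb Z^{\rd}_K)^T\mb Z^{\rd}_K$ converges weakly in probability to a deterministic law whose quantile function satisfies
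\[
\sup_{0<v<1}|E^{\rd}(v)-E(v)|\le Ce^{-\gamma/C}.
\]
\end{theorem}

If $\Theta$ is bounded away from zero, this error is $o(s)$ as $\xi\downarrow1$, so Theorem~\ref{thm:main}(iii) also holds for rounded images. In case (i), with $\gamma\ge1$, any gap of a rounded image has width at most $2Ce^{-\gamma/C}$.

Section~\ref{sub:ladder} finds the spectrum of the covariance of $\mb Y$, and Sections~\ref{sub:noise} and~\ref{sub:round} prove the two theorems. Unless stated otherwise, $\eps$ is small, $C$ is a positive constant depending only on $h$, $u$ and $\beta$ that may change from line to line, and $o(1)$ refers to $\eps\to0$, uniformly in $\varphi$.

\subsection{Asymptotic Covariance Spectrum for Unquantized Upscaled Images}
\label{sub:ladder}

Put $\mb A\triangleq\mb H\mb U$ and $\mb D\triangleq\mb A\mb A^T$, so that $\mathrm E[Y_{i,j}Y_{k,l}]=\gamma D_{i,k}D_{j,l}$. Let $\theta_i\triangleq\varphi-\eps i$ and $f_k(\theta)\triangleq\sum_nu[n]h(\theta-k-n)$. Then $A_{i,i+k}=f_k(\theta_i)$. If $\mb T$ is the shift $(\mb Tv)_i=v_{i-1}$ on $\ell^2(\ZZ)$, and sequences act by multiplication, we have
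\[
\mb A^T=\sum_k\mb T^kf_k(\theta),\qquad
F(\theta,\omega)\triangleq\sum_kf_k(\theta)e^{\ii k\omega}=P(\theta,\omega)\sum_nu[n]e^{-\ii n\omega}.
\]
The function $|F|^2=d|P|^2$ is Lipschitz and $1$-periodic in $\theta$. At its zero $(\frac12,\pi)$, the derivative $\partial_\theta F$ is real, $\partial_\omega F$ is imaginary, and
\begin{equation}
2\Big(\sum_k(-1)^kf_k'(\tfrac12)\Big)\Big(\sum_k(-1)^kkf_k(\tfrac12)\Big)=c>0 .
\label{eq:c}
\end{equation}
The zero is therefore nondegenerate. With $\varrho(\theta)\triangleq\dist(\theta,\frac12+\ZZ)$, it follows that
\begin{equation}
\varrho(\theta)^2+|1+e^{\ii\omega}|^2\le C|F(\theta,\omega)|^2 .
\label{eq:symbol}
\end{equation}

For any $\xi>1$, the entry $D_{i,i+k}$ is a continuous periodic function of $\theta_i$ that decays exponentially in $k$. Let $\mb D_K$ be the restriction of $\mb D$ to $\{1,\dots,K\}$. Up to vanishing boundary terms, each moment $K^{-1}\tr\mb D_K^k$ is an average of a continuous periodic function over $\theta_1,\dots,\theta_K$, and so it converges. Hence $\mb D_K$ has a compactly supported asymptotic eigenvalue distribution $\nu\neq\delta_0$. Only $K/\xi+O(1)$ columns of $\mb H$ meet $K$ consecutive rows, so $\nu(\{0\})\ge\eps$. Moreover,
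\begin{equation}
D_{i,i+k}=\frac1{2\pi}\int_0^{2\pi}|F(\theta_i,\omega)|^2\cos(k\omega)\,d\omega+O\big(\eps e^{-|k|/C}\big),
\label{eq:entries}
\end{equation}
and the same moment computation shows that $\nu\to\nu_0$ weakly as $\eps\to0$.

The next result says that the bottom of $\nu$ is a ladder with spacing $c\eps$ and mass $\eps$ per rung. It is the analogue of the Landau levels of Harper's operator \cite{HS,RB}. The height of the first rung is related to lower Gabor frame bounds near the critical density, whose order is known for the Gaussian window \cite{BGL}. We need to control about $\eps^{-1/2}$ rungs at once, which we do by combining IMS localization \cite{SIMON} with the commutation method \cite{DEIFT}.

\begin{proposition}[Ladder]
\label{prop:ladder}
Let $e$ be the quantile function of $\nu$. There is a constant $\delta_1>0$ such that, for small $\eps$, we have $e(v)=0$ for $0<v\le\eps$, and
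\[
|e(v+\eps)-e(v)-c\eps|\le C\eps\sqrt{e(v)+\eps}\qquad\text{whenever }e(v)\le\delta_1 .
\]
\end{proposition}

\begin{proof}
The first claim is the bound $\nu(\{0\})\ge\eps$. For $j\in\ZZ$, let $I_j\triangleq\{i:|\theta_i-j-\frac12|\le\frac14\}$. Let $\vartheta_i$ be the point of $[\frac14,\frac34]$ nearest to $\theta_i-j$, and define
\[
\mb B_j\triangleq\sum_k\mb T^kf_k(\vartheta).
\]
Since $f_k(\theta+j)=f_{k-j}(\theta)$, we have $\|\mb A^Tv\|=\|\mb B_jv\|$ for $v$ supported in $I_j$. All the estimates below are uniform in $j$.

\emph{Step 1: localization.} Suppose that $|M_{i,l}|\le Ce^{-|i-l|/C}$, that $\sum_\alpha\chi_\alpha^2=1$, and that $\sum_\alpha(\chi_\alpha(i)-\chi_\alpha(l))^2\le CL^{-2}(i-l)^2$. The $(i,l)$ entry of $\mb M-\sum_\alpha\chi_\alpha\mb M\chi_\alpha$ is $\frac12M_{i,l}\sum_\alpha(\chi_\alpha(i)-\chi_\alpha(l))^2$, so Schur's test gives
\begin{equation}
\Big\|\mb M-\sum_\alpha\chi_\alpha\mb M\chi_\alpha\Big\|\le CL^{-2}.
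\label{eq:ims}
\end{equation}
Take such a partition into pieces of length $L=\eps^{-1/2}$. On vectors supported in one piece, $\mb A^T$ differs by $O(\sqrt\eps)$ in norm from the convolution with symbol $F(\theta_i,\cdot)$, where $i$ is any point of the piece. Apply \eqref{eq:symbol} and Parseval's identity to each piece, and sum using \eqref{eq:ims} for $\mb D$ and for $(1+\mb T)^T(1+\mb T)$. This gives
\begin{gather}
\|\mb D\|\le\max|F|^2+C\sqrt\eps,\label{eq:norm}\\
\|\varrho(\theta)v\|^2+\|(1+\mb T)v\|^2\le C\big(\|\mb A^Tv\|^2+\eps\|v\|^2\big).\label{eq:elliptic}
\end{gather}
The same argument proves \eqref{eq:elliptic} with $\vartheta$ in place of $\theta$ and either $\mb B_j$ or $\mb B_j^T=\sum_k\mb T^{-k}f_k(\vartheta)+O(\eps)$ in place of $\mb A^T$. In particular, there is $\delta_1>0$ such that each of these three operators, denoted by $\mb M$, satisfies
\begin{equation}
\|\mb Mv\|^2\ge3\delta_1\|v\|^2\quad\text{if $v$ vanishes where $\varrho<\tfrac18$}.
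\label{eq:away}
\end{equation}

\emph{Step 2: the commutator.} Write $\mb B=\mb B_j$. Direct multiplication gives $\mb B\mb B^T-\mb B^T\mb B=\sum_{k,l}\alpha_{k,l}\mb T^{k-l}$, with
\[
\alpha_{k,l}(i)=(f_kf_l)(\vartheta_{i-k})-f_l(\vartheta_i)f_k(\vartheta_{i-k+l}).
\]
We have $\vartheta_{i-k}-\vartheta_i=k\eps$ unless $|\vartheta_i-\frac12|+|k|\eps>\frac14$. In all cases, therefore,
\[
|\vartheta_{i-k}-\vartheta_i-k\eps|\le4|k|\eps\big(|\vartheta_i-\tfrac12|+|k|\eps\big).
\]
The $C^2$ norms of the $f_k$ on $[\frac14,\frac34]$ decay exponentially, so Taylor's formula yields
\[
\alpha_{k,l}(i)=\eps\,(lf_k'f_l+kf_kf_l')(\tfrac12)+O\Big(\eps\big(|\vartheta_i-\tfrac12|+\eps\big)e^{-(|k|+|l|)/C}\Big).
\]
Now use $\|(\mb T^k-(-1)^k)v\|\le|k|\,\|(1+\mb T)v\|$, then \eqref{eq:c}, then \eqref{eq:elliptic}. For a unit vector $v$ we obtain
\begin{align*}
\big|\|\mb B^Tv\|^2-\|\mb Bv\|^2-c\eps\big|
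&\le C\eps\big(\|\varrho(\vartheta)v\|+\|(1+\mb T)v\|+\eps\big)\\
&\le C\eps\big(\min\{\|\mb Bv\|^2,\|\mb B^Tv\|^2\}+\eps\big)^{1/2}.
\end{align*}
Let $\lambda_0\le\lambda_1\le\cdots$ and $\lambda_0'\le\lambda_1'\le\cdots$ be the min-max values of $\mb B^T\mb B$ and $\mb B\mb B^T$. By \eqref{eq:away}, only finitely many lie below $3\delta_1$, and those are eigenvalues. The min-max principle gives
\[
\lambda_n'\le\lambda_n+c\eps+C\eps\sqrt{\lambda_n+\eps},\qquad
\lambda_n\le\lambda_n'-c\eps+C\eps\sqrt{\lambda_n'+\eps}.
\]
Since $\lambda_0\ge0$, the second inequality forces $\lambda_0'>0$. Thus $\ker\mb B^T=\{0\}$.

Up to a compact operator, $\mb B$ is the direct sum of two Toeplitz operators on opposite half-lines, with nonvanishing symbols $F(\frac14,\cdot)$ and $F(\frac34,\cdot)$. The index of a Toeplitz operator with a continuous nonvanishing symbol is minus the winding number \cite{BS}. Hence the index of $\mb B$ is, up to sign, the difference of these two winding numbers. This difference is $\pm1$, because $F$ has exactly one zero between the two circles and the zero is nondegenerate. It follows that $\dim\ker\mb B=1$. The nonzero spectra of $\mb B^T\mb B$ and $\mb B\mb B^T$ agree with multiplicity, so $\lambda_{n+1}=\lambda_n'$. We conclude that
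\begin{equation}
\lambda_0=0,\qquad|\lambda_{n+1}-\lambda_n-c\eps|\le C\eps\sqrt{\lambda_n+\eps}.
\label{eq:local}
\end{equation}

\emph{Step 3: counting.} Let $n_j(\lambda)$ and $\mathcal N_K(\lambda)$ count the eigenvalues not exceeding $\lambda$ of $\mb B_j^T\mb B_j$ and of $\mb D_K$. We claim that, for $\lambda\le2\delta_1$,
\begin{equation}
\sum_jn_j(\lambda-C\eps^2)-O_\eps(1)\le\mathcal N_K(\lambda)\le\sum_jn_j(\lambda+C\eps^2),
\label{eq:count}
\end{equation}
where the sums run over the $\eps K+O(1)$ intervals $I_j$ that meet $\{1,\dots,K\}$.

Choose $0\le\chi_j\le1$ supported in $I_j$ and equal to $1$ where $|\theta_i-j-\frac12|\le\frac18$, such that $\chi_j$ and $\tilde\chi_j\triangleq(1-\chi_j^2)^{1/2}$ are $C\eps$-Lipschitz. Then \eqref{eq:ims} applies with $L=1/\eps$, both to the pair $\chi_j,\tilde\chi_j$ and to the family of all $\chi_j$ completed by $(1-\sum_j\chi_j^2)^{1/2}$.

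Let $v\neq0$ be supported in $\{1,\dots,K\}$. If each $\chi_jv$ is orthogonal to the eigenvectors counted by $n_j(\lambda+C\eps^2)$, with $C$ large, then \eqref{eq:ims} and \eqref{eq:away} give $\|\mb A^Tv\|^2>\lambda\|v\|^2$. This proves the upper bound.

For the lower bound, let $w$ lie in the span of the eigenvectors counted by $n_j(\lambda-C\eps^2)$. By \eqref{eq:ims} and \eqref{eq:away},
\[
\|\mb A^T\chi_jw\|^2=\|\mb B_j\chi_jw\|^2\le(\lambda-\eps^2)\|\chi_jw\|^2-\delta_1\|\tilde\chi_jw\|^2 .
\]
So $w\mapsto\chi_jw$ is injective, and the Rayleigh quotient of $\mb D$ on its image is at most $\lambda-\eps^2$. Distinct intervals $I_j$ are at distance at least $1/(2\eps)$, so the part of $\mb D$ that couples them has norm at most $\eps^2$. The direct sum of these images over all $I_j\subset\{1,\dots,K\}$ proves the lower bound.

Combine \eqref{eq:local} with \eqref{eq:count} and let $K\to\infty$. With $\mathcal N(\lambda)\triangleq\nu((-\infty,\lambda])$ and $\zeta\triangleq C\eps\sqrt{|\lambda|+\eps}$, where $C$ is enlarged to absorb the $\eps^2$ terms and to avoid atoms of $\nu$, we get
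\begin{align*}
\mathcal N(\lambda+c\eps+\zeta)&\ge\mathcal N(\lambda)+\eps&&(0\le\lambda\le\delta_1),\\
\mathcal N(\lambda+c\eps-\zeta)&\le\mathcal N(\lambda)+\eps&&(|\lambda|\le\delta_1).
\end{align*}
Take $\lambda=e(v)$ in the first inequality and let $\lambda\uparrow e(v)$ in the second.
\end{proof}

We decrease $\delta_1$ so that the spacings in Proposition~\ref{prop:ladder} lie in $[c\eps/2,2c\eps]$. For $t\notin\supp\nu$, put
\[
m(t)\triangleq\int\frac{d\nu(x)}{x-t},\qquad\text{so that}\qquad m'(t)=\int\frac{d\nu(x)}{(x-t)^2}.
\]

\begin{lemma}
\label{lem:m}
Let $\eps$ be small and $t\in(0,\max\supp\nu)\setminus\supp\nu$.
\begin{enumerate}
\item[(a)] If $t\le\delta_1/2$, then $\eps m'(t)\ge1/C$ and $|m(t)|\le C\log(1/\eps)\sqrt{\eps m'(t)}$.
\item[(b)] As $(t,\eps)\to(0,0)$, we have $\liminf c^2\eps m'(t)\ge\kappa_1$.
\item[(c)] Fix $n$ and write $t=c\eps y$. If $\nu([0,t))=n\eps$, then $n-1-o(1)\le y\le n+o(1)$ and, uniformly,
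\[
\frac1{c^2\eps m'(t)}-\frac1{\Psi(y)}\to0,
\]
where $1/\Psi=0$ at the poles of $\Psi$. Conversely, for small $\eps$, every $y$ in a given compact subset of $(n-1,n)$ satisfies $c\eps y\notin\supp\nu$ and $\nu([0,c\eps y))=n\eps$.
\item[(d)] If $\int x^2(x-t)^{-2}d\nu(x)\le1/\beta$, then $t^2m'(t)\le C$ and $t\le C\sqrt\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nu=\int_0^\eps\sum_k\delta_{e(v+k\eps)}\,dv$, where the sum runs over $k\ge0$ with $v+k\eps<1$. For each $v$, the points $e(v+k\eps)$ form a ladder starting at $0$, to which Proposition~\ref{prop:ladder} applies.

(a) Each ladder has a rung within $2c\eps$ of $t$, which gives the first bound. By the Cauchy--Schwarz inequality, the two rungs adjacent to $t$ contribute at most $2\sqrt{\eps m'(t)}$ to $|m(t)|$. The remaining rungs contribute at most $C\sum_{k\le1/\eps}k^{-1}+2/\delta_1$.

(b) Fix $L\ge2$. The $L$ spacings that follow the last rung below $t$ are at most $\ell=c\eps(1+o(1))$. If that rung is at $t-y\ell$, then $0<y<1$, and the sum of $(x-t)^{-2}$ over the ladder is at least
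\[
\ell^{-2}\sum_{k=0}^L(k-y)^{-2}\ge\ell^{-2}\Big(\kappa_1-\frac1{L-1}\Big).
\]
Integrate over $v$ and let $L\to\infty$.

(c) For fixed $k$, we have $e(v+k\eps)=c\eps(k+o(1))$ uniformly in $v\in(0,\eps]$. For bounded $y$, the rungs with $k>L$ contribute $O(1/L)+O(\eps)$ to $c^2\eps m'(t)$. All the assertions follow.

(d) The inequality $t^2\le2x^2+2(x-t)^2$ gives $t^2m'(t)\le2+2/\beta$. By (a), it remains to show that $t\le\delta_1/2$ for small $\eps$. Otherwise $t\to t_\infty>0$ along a sequence $\eps\to0$. By \eqref{eq:norm}, $t_\infty$ is a value of $|F|^2$. This is a Lipschitz function of two variables, so $\nu_0([t_\infty-\delta,t_\infty+\delta])\ge\delta^2/C$ for small $\delta$. Hence $\int x^2(x-t_\infty)^{-2}d\nu_0=\infty$. Since $\nu\to\nu_0$, lower semicontinuity contradicts the hypothesis.
\end{proof}

\subsection{Asymptotic Distribution for Upscaled \& Noisy Images}
\label{sub:noise}

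The distribution $\mu$ is described by four unknowns $a,b,p,q$, which depend on $z$:
\begin{equation}
\begin{aligned}
g(t)&=\frac1{p+\gamma qt-z},&\qquad a&=\beta\int g\,d\nu,&\qquad b&=\beta\int\gamma t\,g\,d\nu,\\
r(t)&=\frac1{1+a+bt},& p&=\int r\,d\nu,& q&=\int t\,r\,d\nu .
\end{aligned}
\label{eq:system}
\end{equation}
For a real solution whose denominators do not vanish on $\supp\nu$, put
\[
G_k\triangleq\beta\!\int(\gamma t)^kg^2d\nu,\quad R_k\triangleq\int t^kr^2d\nu,\quad
\mb G\triangleq\begin{pmatrix}G_0&G_1\\G_1&G_2\end{pmatrix},\quad
\mb R\triangleq\begin{pmatrix}R_0&R_1\\R_1&R_2\end{pmatrix}.
\]
Both matrices have nonnegative entries. We call the solution \emph{stable} if the spectral radius of $\mb G\mb R$ is less than $1$. The following proposition collects facts of a known type, and is proved in Appendix~\ref{app:law}.

\begin{proposition}
\label{prop:law}
For every $\xi>1$ and $\gamma>0$, the limit $\mu$ exists almost surely. For $\im z>0$, the system \eqref{eq:system} has a unique solution with $\im a>0$ and $\im b>0$, and $a(z)=\beta\int(\lambda-z)^{-1}d\mu(\lambda)$.

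A point $x>0$ lies outside $\supp\mu$ if and only if \eqref{eq:system} has a stable real solution at $z=x$. That solution is then the analytic continuation of the previous one, and
\begin{gather}
\mu([0,x))=\nu\{g<0\}-\beta^{-1}\nu\{r<0\},\label{eq:mass}\\
\begin{pmatrix}1-p'(x)\\-q'(x)\end{pmatrix}=(\mb I-\mb R\mb G)^{-1}\begin{pmatrix}1\\0\end{pmatrix}.\label{eq:deriv}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1--3, $x$ is any point of any gap of $\mu$, and we work with the stable solution at $x$. The error terms are uniform in $x$ and $\gamma$.

\emph{Step 1: every gap comes from the bottom of the ladder.} The diagonal entries of the nonnegative matrix $\mb G\mb R$ are less than $1$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}
G_0R_0<1,\quad G_2R_2<1,\quad G_2\ge b^2/\beta,\quad R_0\ge p^2,\quad R_2\ge q^2 .
\label{eq:basic}
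\end{equation}
Suppose that $r$ changes sign on $\supp\nu$. Its pole $t_0=-(1+a)/b$ then lies in $(0,\max\supp\nu)\setminus\supp\nu$, and
\[
\int\frac{t^2}{(t-t_0)^2}\,d\nu(t)=b^2R_2<\beta .
\]
By Lemma~\ref{lem:m}(d), $t_0\le C\sqrt\eps$. But then the integral is at least $\nu((t_0,\infty))=1-o(1)$, a contradiction. So $r$ has constant sign, and the sign is positive, since otherwise \eqref{eq:mass} would be negative. In particular, $0<q\le Cp$.

Since $0<\mu([0,x))<1$, formula \eqref{eq:mass} shows that $g$ changes sign on $\supp\nu$. With $t_*\triangleq(x-p)/(\gamma q)$, we thus have $t_*\in(0,\max\supp\nu)\setminus\supp\nu$ and
\begin{equation}
g(t)=\frac1{\gamma q(t-t_*)},\qquad\mu([0,x))=\nu([0,t_*))\ge\eps .
\label{eq:tstar}
\end{equation}
This proves that $E$ has no jump in $(0,\eps)$. By \eqref{eq:basic}, $\beta\int t^2(t-t_*)^{-2}d\nu=q^2G_2<1$, so Lemma~\ref{lem:m}(d) gives $t_*\le C\sqrt\eps$ and $t_*^2m'\le C$. Here and below, $m$ and $m'$ are evaluated at $t_*$.

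\emph{Step 2: the solution is close to an explicit one.} By \eqref{eq:tstar},
\[
a=\frac{\beta m}{\gamma q},\qquad qb=\beta(1+t_*m),\qquad G_0=\frac{\beta m'}{\gamma^2q^2}.
\]
From $G_0p^2<1$ and $q\le Cp$ we get $m'\le C\gamma^2$. Lemma~\ref{lem:m}(a) now shows that
\[
|m|/\gamma+t_*|m|\le C\sqrt\eps\log(1/\eps).
\]
Set $\tilde\beta\triangleq\beta(1+t_*m)$ and $\tilde q\triangleq q(1+a)=q+\beta m/\gamma$. Then $\tilde q>0$, because $r(0)>0$. The equation for $q$ in \eqref{eq:system} reads
\begin{equation}
\int\frac t{\tilde q+\tilde\beta t}\,d\nu(t)=1 .
\label{eq:qtilde}
\end{equation}
The left side decreases in $\tilde q$, while $\tilde\beta\to\beta$ and $\nu\to\nu_0$. Comparison with \eqref{eq:q0} gives $\tilde q\to q_0$. Consequently,
\begin{equation}
q\to q_0,\qquad a\to0,\qquad b\to b_0\triangleq\beta/q_0,\qquad r(t)\to r_0(t)\triangleq\frac1{1+b_0t}.
\label{eq:limits}
\end{equation}
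Let $\mb R^0$ be the limit of $\mb R$, and let $w\triangleq\int r_0(1-r_0)\,d\nu_0>0$. We have $b_0tr_0=1-r_0$, and $\int r_0\,d\nu_0=1-\beta$ by \eqref{eq:q0}. Therefore
\[
R_0^0=1-\beta-w,\qquad b_0R_1^0=w,\qquad b_0^2R_2^0=\beta-w .
\]
For $\mb G^0\triangleq\operatorname{diag}(G_0,b_0^2/\beta)$, these values give
\begin{equation}
1-(\mb G^0\mb R^0)_{2,2}=\frac w\beta,\qquad
\det(\mb I-\mb G^0\mb R^0)=\frac w\beta\big(1-(1-\beta)G_0\big).
\label{eq:det}
\end{equation}
Also, by the definition of $\Theta$,
\begin{equation}
(1-\beta)G_0=(1+o(1))\,c^2\eps m'/\Theta .
\label{eq:G0}
\end{equation}

\emph{Step 3: a necessary condition.} A nonnegative $2\times2$ matrix $\mb M$ has spectral radius less than $1$ if and only if $M_{2,2}<1$ and $\det(\mb I-\mb M)>0$. By \eqref{eq:basic}, $\mb G\ge\operatorname{diag}(G_0,b^2/\beta)$ entrywise, so $\operatorname{diag}(G_0,b^2/\beta)\,\mb R$ has spectral radius less than $1$. Since $G_0<1/R_0$ is bounded, \eqref{eq:limits} and \eqref{eq:det} give $(1-\beta)G_0\le1+o(1)$. By \eqref{eq:G0},
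\begin{equation}
c^2\eps\,m'(t_*)\le(1+o(1))\,\Theta .
\label{eq:necessary}
\end{equation}
Lemma~\ref{lem:m}(b) then shows that the existence of any gap forces $\Theta\ge\kappa_1-o(1)$. This proves (i). If $\mu([0,x))=n\eps$, then \eqref{eq:tstar} and Lemma~\ref{lem:m}(c) force $\Theta\ge\kappa_n-o(1)$. This proves the first claim of (ii).

\emph{Step 4: existence of the gap.} To prove (iii), it suffices to consider sequences of parameters along which $\eps\to0$ and $\Theta\to\Theta_\infty\in[0,\infty]$. If $\Theta_\infty=0$, both terms in (iii) eventually vanish. Assume that $\Theta_\infty>0$, so that $1/\gamma=O(\sqrt\eps)$, and put
\[
\mathcal Y\triangleq\{y\in(n-1,n):\Psi(y)<\Theta_\infty\}.
\]
Let $y$ range over a compact subset of $\mathcal Y$, and set $t_*=c\eps y$. By Lemma~\ref{lem:m}, $c^2\eps m'\to\Psi(y)$ and $m=O(\log(1/\eps))$. Set $\tilde\beta=\beta(1+t_*m)$, let $\tilde q>0$ solve \eqref{eq:qtilde}, and define
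\[
q=\tilde q-\frac{\beta m}\gamma,\quad a=\frac{\beta m}{\gamma q},\quad b=\frac{\tilde\beta}q,\quad
p=\int\frac{d\nu(t)}{1+a+bt},\quad x=p+\gamma qt_* .
\]
Substitution shows that this solves \eqref{eq:system} at $z=x>0$, and \eqref{eq:limits} holds again. Furthermore,
\[
G_1=\frac{\beta(m+t_*m')}{\gamma q^2}=O\Big(\frac{\log(1/\eps)}\gamma\Big),\qquad
G_2=\frac{\beta(1+2t_*m+t_*^2m')}{q^2}\to\frac{b_0^2}\beta,
\]
and $(1-\beta)G_0\to\Psi(y)/\Theta_\infty<1$. By \eqref{eq:det}, the solution is stable. Proposition~\ref{prop:law} and Lemma~\ref{lem:m}(c) give $x\notin\supp\mu$ and $\mu([0,x))=n\eps$.

\emph{Step 5: width of the gap.} Let $x$ now range over the whole gap with mass $n\eps$ below it, and put $y(x)\triangleq t_*(x)/(c\eps)$. Differentiating $x=p+\gamma qt_*$ gives
\[
\frac{dy}{dx}=\frac{1-p'-\gamma t_*q'}{\gamma qc\eps}.
\]
The Neumann series in \eqref{eq:deriv} shows that $p'\le0$ and $q'\le0$. So $y$ is increasing, and $dx/dy\le(1+o(1))s$ throughout the gap.

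On compact subsets of $\mathcal Y$, formulas \eqref{eq:deriv} and \eqref{eq:det} give $1-p'\to(1-\Psi(y)/\Theta_\infty)^{-1}$ and $q'=O(G_0+G_1)$. Hence $\gamma t_*q'=O(1/\gamma+\eps\log(1/\eps))\to0$, and
\[
\frac1s\,\frac{dx}{dy}\to1-\frac{\Psi(y)}{\Theta_\infty}
\]
uniformly on such subsets. By Step 4, the range of $y(x)$ eventually contains each of them. By \eqref{eq:necessary} and Lemma~\ref{lem:m}(c), the range is eventually contained in any neighborhood of $\{y\in[n-1,n]:\Psi(y)\le\Theta_\infty\}$. Since $\Psi$ is strictly convex on $(n-1,n)$, this set differs from $\mathcal Y$ by at most two points. Integrating $dx/dy$ proves (iii). Finally, the integral in (iii) is bounded away from zero for $\Theta\ge\kappa_n+\eta$, so (iii) with a smaller tolerance completes the proof of (ii).
\end{proof}

\subsection{Asymptotic Distribution for Upscaled \& Rounded Images}
\label{sub:round}

The rounding errors of an upscaled image are functions of pixels that obey exact linear relations, so they cannot be assumed independent. We show that they are nearly uncorrelated and that only their covariance matters. The first step uses the Fourier analysis of quantization \cite{SS}. The second is a moment argument of the kind used for matrices with finite-range dependence \cite{AZ}; see also \cite{BMP}.

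\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{Step 1: covariance.} For each $\theta$, the function $|F(\theta,\cdot)|^2$ is positive almost everywhere. Its Fourier coefficients of nonzero order are therefore strictly smaller in modulus than its mean. By compactness, exponential decay and \eqref{eq:entries}, there is $\rho_0<1$ such that, for small $\eps$, distinct pixels of $\mb Y$ have correlation at most $\rho_0$ in modulus. Also, every pixel has variance at least $\gamma/C$.

With $\omega_0=2\pi/\Delta$, the rounding error is the sawtooth function
\[
W(y)=\sum_{k\ge1}\frac{(-1)^k\Delta}{\pi k}\sin(k\omega_0y).
\]
For centered jointly Gaussian variables $Y,Y'$ with variances $v,v'$ and covariance $\sigma$,
\begin{align*}
\mathrm E[Y'\sin(k\omega_0Y)]&=k\omega_0\sigma\,e^{-k^2\omega_0^2v/2},\\
\mathrm E[\sin(k\omega_0Y)\sin(l\omega_0Y')]&=e^{-\omega_0^2(k^2v+l^2v')/2}\sinh(kl\omega_0^2\sigma).
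\end{align*}
For distinct pixels, the second expression has modulus at most $kl\omega_0^2|\sigma|e^{-(1-\rho_0)\omega_0^2(k^2v+l^2v')/2}$. Summing the series, we get $|\mathrm E[Y'W(Y)]|\le C|\sigma|e^{-\gamma/C}$ for all pairs of pixels, and the same bound for $|\mathrm E[W(Y)W(Y')]|$ for distinct ones. The Fourier series of $W^2$ gives $\mathrm E[W(Y)^2]=1+O(e^{-\gamma/C})$. The absolute row sums of $\operatorname{Cov}(\mb Y)$ are at most $C\gamma$, so Schur's test yields
\begin{equation}
\operatorname{Cov}(\mb Z_K^{\rd})=\operatorname{Cov}(\mb Z_K)+\mathcal E,\qquad\|\mathcal E\|\le\zeta\triangleq Ce^{-\gamma/C}.
\label{eq:cov}
\end{equation}
The entries of $\mb Z^{\rd}$ are centered, because $W$ is odd.

\emph{Step 2: reduction to a Gaussian matrix.} Fix $\xi$ and $\gamma$, and suppose for now that $u$ has finite support. The entries of $\mb Z^{\rd}$ then have bounded moments of every order and a finite range of dependence. The same holds for the centered Gaussian field $\mb Z^{\mathrm G}$ with the same covariance.

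The expected $k$th moment of the eigenvalue distribution is $K^{-1}N^{-k}$ times a sum of expected products of $2k$ entries, in which consecutive entries share a row or a column. Expand each expectation in joint cumulants. A partition of the $2k$ factors contributes only if it has no singleton and the positions within each block are at bounded distance. Choose the positions in order. There are $O(N^2)$ choices for the first, $O(N)$ for each later one that opens a new block, and $O(1)$ for the others. A partition with $j$ blocks thus contributes $O(N^{j-k})$. Only pairings survive, and they give the same value for $\mb Z^{\rd}$ and $\mb Z^{\mathrm G}$. In the variance, some block must meet both products, and the same count gives $O(1/N)$.

For a given pairing, fix the bounded offsets between paired positions. All indices are then determined by at most $k+1$ free indices, and the summand is a continuous periodic function of their phases $\theta_i$. The normalized sum therefore converges. Since $\|\mb Z_K^{\mathrm G}\|/\sqrt N$ is bounded by a constant with probability tending to one, the limiting moments determine a compactly supported law. This law is the limit in probability for both $\mb Z_K^{\rd}$ and $\mb Z_K^{\mathrm G}$.

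\emph{Step 3: comparison.} Let $\mb V_1$ and $\mb V_2$ be centered Gaussian matrices, independent of everything else, with covariances $\zeta\mb I$ and $\zeta\mb I+\mathcal E$. By \eqref{eq:cov}, $\mb Z_K^{\mathrm G}+\mb V_1$ and $\mb Z_K+\mb V_2$ have the same law. Each $\mb V_i$ can be completed by an independent Gaussian summand to a matrix with i.i.d.\ $\mathcal N(0,2\zeta)$ entries. Jensen's inequality gives $\mathrm E\|\mb V_i\|\le\sqrt{2\zeta}(\sqrt N+\sqrt K)$, and Gaussian concentration gives $\|\mb V_i\|\le3\sqrt{\zeta N}$ with probability tending to one. Weyl's inequality for singular values implies $|\sqrt{E^{\rd}}-\sqrt E|\le6\sqrt\zeta$. As $E\le C\gamma$, this is the stated bound.

\emph{Step 4: infinite filters.} Truncate $u$ to $|n|\le Q$. The constants in Steps 1 and 3 are uniform for large $Q$. As $Q\to\infty$, the pixels of the truncated field converge to those of $\mb Y$ in mean square, uniformly in position. The pixels of $\mb Y$ have uniformly bounded densities, so the same is true after rounding. By the Hoffman--Wielandt inequality, the expected quadratic Wasserstein distance between the corresponding distributions of normalized singular values tends to zero, uniformly in $N$, in both models. The existence of the limit and the bound on the quantiles therefore pass to $Q=\infty$.
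\end{proof}

\section{Resampling Factor Estimation}
\label{sec:est}

Above the threshold, $1-1/\xi$ is the position of the first jump of the scree plot. Since the limiting distribution ignores isolated eigenvalues, we look for the jump across a window of indices. Let $\lambda_{(1)}\le\dots\le\lambda_{(K)}$ be the observed eigenvalues, fix $\delta>0$, and define
\[
\hat\imath\triangleq\min\big\{i\ge\delta K:\ \lambda_{(i+\lceil\delta K\rceil)}-\lambda_{(i)}\ge\gamma^{-2}\big\},\qquad
\hat\xi\triangleq\frac K{K-\hat\imath},
\]
with $\hat\imath=0$ if there is no such index.

\begin{corollary}
\label{cor:est}
Assume (A1) and (A2), and fix $\beta\in(0,1)$ and $\eta>0$. There is $\xi_0>1$ such that, if $1<\xi<\xi_0$ and $\Theta\ge\kappa_1+\eta$, then in both the additive and the rounding model
\[
\mathrm P\big(|1/\hat\xi-1/\xi|\le2\delta\big)\to1\qquad(N\to\infty)
\]
for every $\delta$ that is small enough in terms of $\xi$, $\gamma$ and $\varphi$.
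\end{corollary}

\begin{proof}
Put $\tau=\gamma^{-2}$. Both $J_1/s$ and $\gamma s=\beta(1-\beta)\Theta/(q_0c)$ are bounded below, and $\gamma\to\infty$ as $\xi\downarrow1$. For $\xi_0$ close to $1$ we thus have $J_1\ge2\tau$ and $|E^{\rd}-E|\le\tau/8$. By weak convergence, with probability tending to one,
\[
E(i/K-\delta/4)-\tau/4\le\lambda_{(i)}\le E(i/K+\delta/4)+\tau/4\qquad(\delta\le i/K\le\tfrac12).
\]
By Theorem~\ref{thm:main}(ii), $E$ is uniformly continuous on $(0,\eps]$. So, for small $\delta$, no index $i\le(\eps-2\delta)K$ passes the test. The index $i=\lfloor(\eps-\delta/2)K\rfloor$ does pass it, since the difference there is at least $J_1-\tau/2$.
\end{proof}

\subsection{Behavior Under Different Signal-to-noise Ratios and Kernels}

The bound in \cite{REPORT} certifies a gap when $\gamma\lambda_->2(1+\sqrt\beta)^2$, where $\lambda_-$ is the lower edge of the nonzero noiseless spectrum for $\sigma_S^2=1$. The noiseless matrix has the law of $\mb D_K^{1/2}\mb M\mb D_K^{1/2}$, with $\|\mb M\|\le C$ for large $N$, so Proposition~\ref{prop:ladder} gives $\lambda_-\le C\eps$. That bound therefore requires $\xi-1$ to be at least of order $\gamma^{-1}$. By \eqref{eq:threshold}, the gap actually survives down to
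\[
\xi-1\sim\frac{\kappa_1\,\beta(1-\beta)}{\big(q_0\,c_h\,d(\pi)\big)^2}\;\gamma^{-2}\qquad(\gamma\to\infty).
\]
The gap is alone only in a narrow range. Since $\kappa_n<\pi^2$ and $\pi/\sqrt{\kappa_1}\approx1.051$, a signal-to-noise ratio $6\%$ above \eqref{eq:threshold} opens any prescribed number of gaps once $\xi$ is close enough to $1$. The lower end of the scree plot is then a staircase, with a fraction $1-1/\xi$ of the eigenvalues on each step.

The kernel enters through $q_0$ and $c_h$. The values of $c_h$, computed in Appendix~\ref{app:kernels}, follow the ranking of kernels observed numerically in \cite{REPORT}:
\begin{center}
\begin{tabular}{c|cccc}
Kernel & Cubic B-spline & Linear & Catmull-Rom & Lanczos (order 3)\\\hline
$c_h$ & $5/6$ & $2$ & $9/2$ & $\approx7.14$
\end{tabular}
\end{center}

These statements are asymptotic, and we have not computed $\xi_0$. They concern limiting distributions, so they allow $o(K)$ eigenvalues inside a gap. The threshold limits methods that rely on a gap. It does not rule out detecting upscaling at lower signal-to-noise ratios by other statistics.

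\appendix

\section{Appendix: Stieltjes Transform Calculation}
\label{app:law}

We prove Proposition~\ref{prop:law}. The uniqueness and stability arguments follow the theory of quadratic vector equations \cite{AEK}, and \eqref{eq:mass} is a version of the band mass formula of \cite{ALT}.

\emph{Uniqueness.} On the upper half-plane, let $\mathfrak d(w,\tilde w)\triangleq|w-\tilde w|^2/(\im w\,\im\tilde w)$. This quantity is unchanged by real translations and by $w\mapsto-1/w$. By the Cauchy--Schwarz inequality, its value on positive linear combinations is at most its supremum over the terms. Given two solutions, let $\mathfrak d_*$ be the larger of its values for $a$ and for $b$. Its values for $-r(t)$, $-p$, $-q$ and $-p-\gamma qt$ are then at most $\mathfrak d_*$. Adding $z$ multiplies the last value by a factor at most $k<1$, uniformly on $\supp\nu$. Hence its values for $g(t)$, $a$ and $b$ are at most $k\mathfrak d_*$, and $\mathfrak d_*=0$.

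\emph{Convergence.} In the eigenbases of $\mb D_N$ and $\mb D_K$, with eigenvalues $t_i$ and $t'_j$, the entries of $\mb Z_K$ are independent centered Gaussians with bounded variances $s_{ij}=1+\gamma t_it_j'$. For such matrices, \cite[Theorems 2.4 and 2.5]{HLN} state the following. The system
\[
g_j=\Big(-z+\frac1N\sum_is_{ij}r_i\Big)^{-1},\qquad r_i=\Big(1+\frac1N\sum_js_{ij}g_j\Big)^{-1}
\]
has a solution in which every $g_j$ and every $-r_i/z$ is the Stieltjes transform of a probability measure on $[0,\infty)$. Moreover, the difference between $K^{-1}\sum_jg_j$ and the empirical Stieltjes transform of $N^{-1}\mb Z_K^T\mb Z_K$ tends to zero almost surely.

This system is \eqref{eq:system}, with $K/N$ in place of $\beta$ and empirical distributions in place of $\nu$. By Montel's theorem its four averages have convergent subsequences. Any limit solves \eqref{eq:system}. As $z\to\ii\infty$, $p$ and $q$ stay bounded and $a,b\to0$, so no mass is lost: for each $t\in\supp\nu$, the functions $g(t)$ and $-r(t)/z$ are Stieltjes transforms of probability measures $\mu_t$ and $\tilde\mu_t$ on $[0,\infty)$. In particular $\im a>0$ and $\im b>0$, and uniqueness identifies the limit. Thus $\mu=\int\mu_t\,d\nu(t)$ exists. It has compact support, because $\|\mb Z_K\|=O(\sqrt N)$.

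\emph{Points outside the support give stable solutions.} From \eqref{eq:system} we have $p(1+a)+qb=1$ and $(p-z)a+qb=\beta$. Hence $-p/z=a-(1-\beta)/z$, that is, $\int\tilde\mu_t\,d\nu(t)=\beta\mu+(1-\beta)\delta_0$.

Let $x>0$ lie outside $\supp\mu$. For $\nu$-almost every $t$, both $\mu_t$ and $\tilde\mu_t$ vanish on a fixed neighborhood of $x$. So $a,b,p,q$ continue analytically and are real on an interval around $x$. The functions $g$ and $r$ are bounded there for almost every $t$, and hence on all of $\supp\nu$, because their reciprocals are continuous in $t$. Differentiating \eqref{eq:system} gives
\begin{equation}
\begin{pmatrix}a'\\b'\end{pmatrix}=\mb G\begin{pmatrix}1-p'\\-q'\end{pmatrix},\qquad
\begin{pmatrix}-p'\\-q'\end{pmatrix}=\mb R\begin{pmatrix}a'\\b'\end{pmatrix}.
\label{eq:linear}
\end{equation}
The vector $v=(a',b')^T$ is positive, since $a$ and $b$ are Stieltjes transforms of nonzero positive measures. By \eqref{eq:linear}, $v=(G_0,G_1)^T+\mb G\mb Rv>\mb G\mb Rv$ in both coordinates. Thus $\mb G\mb R$ has spectral radius less than $1$, and \eqref{eq:deriv} follows from \eqref{eq:linear}.

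\emph{Stable solutions give points outside the support.} View \eqref{eq:system} as a fixed-point equation for $(a,b)$. Its Jacobian is $\mb G\mb R$. By the implicit function theorem, a stable real solution at $x$ extends analytically to a neighborhood of $x$, is real on the real axis, and has derivative $(\mb I-\mb G\mb R)^{-1}(G_0,G_1)^T>0$. So $\im a>0$ and $\im b>0$ at nearby points of the upper half-plane. By uniqueness, $a/\beta$ is the Stieltjes transform of $\mu$ there. The inversion formula gives $x\notin\supp\mu$.

\emph{Mass formula.} For $\im z>0$, with principal logarithms,
\[
\beta\int\log(\lambda-z)\,d\mu(\lambda)=\beta\int\log(p+\gamma qt-z)\,d\nu+\int\log(1+a+bt)\,d\nu-pa-qb .
\]
Indeed, both sides have derivative $-a$, and their difference tends to zero as $z\to\ii\infty$. The argument $p+\gamma qt-z$ lies in the lower half-plane, and $1+a+bt$ lies in the upper one. Taking imaginary parts as $z\to x$ gives \eqref{eq:mass}. \qed

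\section{Appendix: Verification for the Standard Kernels}
\label{app:kernels}

The four kernels are even and have the regularity required by (A2). For $0\le\theta<1$ and $k\ge0$, put $\alpha_k(\theta)\triangleq(-1)^k\big(h(k+\theta)+h(k+1-\theta)\big)$. With $\psi=\pi-\omega$,
\begin{equation}
\operatorname{Re}\big(e^{-\ii\omega/2}P(\theta,\omega)\big)=\sum_{k\ge0}\alpha_k(\theta)\sin\big((k+\tfrac12)\psi\big).
\label{eq:fejer}
\end{equation}
For $0<\psi\le\pi$, the partial sums $\sum_{k\le j}\sin((k+\frac12)\psi)=\sin^2((j+1)\psi/2)/\sin(\psi/2)$ are nonnegative. By summation by parts, \eqref{eq:fejer} is positive whenever $\alpha_0>\alpha_1\ge\alpha_2\ge\dots\ge0$. Since $P(\theta,-\omega)=\overline{P(\theta,\omega)}$, positivity excludes all zeros with $\omega\neq\pi$. It then remains to examine $P(\theta,\pi)$, which vanishes at $\theta=\frac12$ by symmetry, and
\[
c_h=-2\,\partial_\theta P(\tfrac12,\pi)\sum_{k\ge0}(k+\tfrac12)\,\alpha_k(\tfrac12).
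\]

\emph{Linear.} Here $\alpha_0=1$ is the only nonzero coefficient, and $P(\theta,\pi)=1-2\theta$. Thus $c_h=2$.

\emph{Catmull-Rom.} The coefficients are $\alpha_1=\theta(1-\theta)/2$ and $\alpha_0=1+\alpha_1$. The function $P(\theta,\pi)=1-6\theta^2+4\theta^3$ is strictly decreasing on $[0,1]$. Thus $c_h=2\cdot3\cdot\frac34=\frac92$.

\emph{Cubic B-spline.} Now $\alpha_1=-(\theta^3+(1-\theta)^3)/6$ and $\alpha_0=1+\alpha_1$. Although $\alpha_1$ is negative, \eqref{eq:fejer} is positive, because $\alpha_0>3|\alpha_1|$ and $|\sin(3\psi/2)|\le3\sin(\psi/2)$. We have $P(\theta,\pi)=(1-6\theta^2+4\theta^3)/3$, and $c_h=2\cdot1\cdot\frac5{12}=\frac56$.

\emph{Lanczos of integer order $L\ge2$.} For $x>0$ we have $h(x)=\pi^{-1}\sin(\pi x)\,v(x)$, where $v(x)=L\sin(\pi x/L)/(\pi x^2)$ on $(0,L]$ and $v=0$ beyond. On $(0,L)$, $v>0$ and $v'<0$. At $\theta=0$ we have $P=1$. For $0<\theta<1$,
\[
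\alpha_k=\frac{\sin\pi\theta}\pi\big(v(k+\theta)+v(k+1-\theta)\big),\qquad
P(\theta,\pi)=\frac{\sin\pi\theta}\pi\sum_{k\ge0}\big(v(k+\theta)-v(k+1-\theta)\big).
\]
The $\alpha_k$ decrease as required, and the last sum is strictly decreasing in $\theta$. Finally,
\[
c_h=\frac8{\pi^2}\sum_{k=0}^{L-1}\big|v'(k+\tfrac12)\big|\;\sum_{k=0}^{L-1}(k+\tfrac12)\,v(k+\tfrac12)>0,
\]
which is approximately $7.14$ for $L=3$.

\end{document}
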